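# Bounded optimal controls and sharp Hölder stability for the stationary Navier–Stokes equations with pointwise velocity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed optimal control of the stationary Navier–Stokes equations with pointwise velocity constraints is studied in two and three dimensions. The constraints are convex, of class $C^{1,1}$, and admit a strictly feasible velocity. At corners they satisfy an angle condition, which holds for componentwise bounds and for upper bounds on the speed. For every viscosity, and without a smallness assumption, each locally optimal control is shown to be bounded, and the optimal velocity has locally bounded second derivatives. In two dimensions, with $C^2$ constraints, the control and these derivatives are continuous. Under a coercivity condition, state and control depend Hölder continuously on the data in $W^{2,q}\times L^q$, with exponent $2/q$, for $2\le q<\infty$. A three-dimensional example shows that this exponent cannot be improved.

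## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain with $C^2$ boundary $\Gamma$. We study the problem

$$
(\mathcal P)\qquad
\begin{cases}
\min\ J(y,u)=\dfrac12\displaystyle\int_\Omega|y-z_d|^2\,dx+\dfrac\alpha2\int_\Omega|u|^2\,dx\\[2mm]
\text{subject to}\quad -\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0\quad\text{in }\Omega,\\
\phantom{\text{subject to}}\quad y|_\Gamma=0,\qquad y\in C,
\end{cases}
$$

where $\nu,\alpha>0$ and $z_d\in\mathbf L^2(\Omega)$. The set $C$ restricts the velocity pointwise. The model cases are $y_a\le y\le y_b$, understood componentwise, and $|y|\le y_b$.

De los Reyes and Griesse [9] analysed $(\mathcal P)$ for closed convex sets $C$ of continuous fields. For optimal controls that are small relative to $\nu^2$, and under a Slater condition, their Theorem 4.7 gives an optimality system with a measure multiplier. The adjoint state and the control belong to $\mathbf W^{1,s}_0(\Omega)$ for $s<d/(d-1)$. In three dimensions this yields $u\in\mathbf L^q(\Omega)$ only for $q<3$. Their Theorem 5.5 gives Lipschitz stability of $(y,u)$ in $\mathbf H^2\times\mathbf L^2$ under a coercivity condition, extending [14]. Second order necessary conditions were later derived in [15], and finite element approximations of the Stokes case were studied in [10].

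More is known for scalar equations. The multiplier is again a measure [5], but Casas, Mateos and Vexler [6] proved that the optimal control lies in $H^1_0\cap L^\infty$ if the bounds are regular. A parabolic counterpart of the improved regularity is given in [7]. Eliminating the control leads to a fourth order variational inequality [2]. For the biharmonic obstacle problem, Frehse proved interior $H^3$ and $C^{1,1}$ regularity [11, 12]. Caffarelli and Friedman [3] developed a potential-theoretic approach and obtained $C^2$ regularity in the plane. See [4] for two obstacles and [8] for a survey.

The scalar $L^\infty$ estimates rest on a maximum principle. The Stokes system has none, and the pressure couples the multipliers of different velocity components with either sign. We know of no earlier $L^\infty$ estimate for optimal controls of $(\mathcal P)$, even with the Stokes equations as state equation.

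We borrow difference quotients from [11] and the use of potentials from [3]. The new ingredient is an estimate for the coupling. At a contact point we apply the Laplacian only in the directions orthogonal to the normal of the active constraint. The resulting matrix kernel is strictly diagonally dominant relative to the Newtonian kernel. The scalar domination principle can then be applied to each multiplier, and the resulting inequalities can be summed.

Our results hold under Assumption 3.1. It requires finitely many convex $C^{1,1}$ constraints, a strictly feasible velocity, and at most $d$ simultaneously active constraints, whose outer normals form no obtuse angles. This class is narrower than that of [9], but it contains both model cases. It excludes constraints that are active on $\Gamma$. No smallness of the control and no uniqueness for the state equation are assumed. The main results are:

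- *(i)* Theorem 4.3: every local solution satisfies $u\in\mathbf H^1_0(\Omega)\cap\mathbf L^\infty(\Omega)$ and $y\in\mathbf W^{2,\infty}_{\rm loc}(\Omega)\cap\mathbf W^{2,q}(\Omega)$ for all $q<\infty$.
- *(ii)* Theorem 4.4: if $d=2$ and the constraints are $C^2$, then $u\in\mathbf C(\overline\Omega)$ and $y\in\mathbf C^2(\Omega)$.
- *(iii)* Theorem 5.1: under the coercivity condition of [9], $(y,u)$ is Hölder stable in $\mathbf W^{2,q}\times\mathbf L^q$ with exponent $2/q$, for $2\le q<\infty$.
- *(iv)* Theorem 5.4: for $d=3$ this exponent is optimal, and both stability in $\mathbf L^\infty$ and *(ii)* fail, even for a constant bound.

Section 2 collects facts on the state equations and on potentials, and proves the kernel estimate. Section 3 specifies the constraints and derives the optimality system. Regularity is treated in Section 4 and stability in Section 5.

## 2. State Equations and Potentials

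Bold letters denote spaces of vector fields. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Let $H$ and $V$ be the closures of the solenoidal test fields in $\mathbf L^2(\Omega)$ and $\mathbf H^1_0(\Omega)$, and let $P:\mathbf L^2(\Omega)\to H$ be the Leray projector. Put
$$\mathcal W=\mathbf H^2(\Omega)\cap V\subset \mathbf C^{0,1/2}(\overline\Omega).$$
For vector distributions, $a\equiv b$ means that $a-b$ is a gradient.

We use the following regularity result for the Stokes system [13, Ch. IV]. Let $2\le q<\infty$. If $v\in\mathbf H^1(\Omega)$ is solenoidal, $-\Delta v\equiv f\in\mathbf L^q(\Omega)$, and $v$ has the same trace as $v_\Gamma\in\mathbf W^{2,q}(\Omega)$, then
$$\|v\|_{\mathbf W^{2,q}}\le c\big(\|f\|_{\mathbf L^q}+\|v_\Gamma\|_{\mathbf W^{2,q}}\big).\tag{2.1}$$
In particular, $-P\Delta:\mathcal W\to H$ is an isomorphism. Every weak solution of the state equation with $u\in\mathbf L^2(\Omega)$ lies in $\mathcal W$ [9, Proposition 2.4]. The state equation is therefore equivalent to
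$$Pu=S_\nu(y):=P\big(-\nu\Delta y+(y\cdot\nabla)y\big),\qquad y\in\mathcal W.$$

Let $\Phi(x)=1/(4\pi|x|)$ for $d=3$ and $\Phi(x)=-\frac1{2\pi}\log|x|$ for $d=2$. Fix an open ball $O\supset\overline\Omega$ with Green function $\mathcal G$. The difference $\mathcal G(x,z)-\Phi(x-z)$ is smooth on $\overline\Omega\times\overline\Omega$. For a finite measure $\sigma\ge0$ with compact support in $\Omega$, set
$$U^\sigma(x)=\int\mathcal G(x,z)\,d\sigma(z)\in[0,\infty].$$
This function is lower semicontinuous and integrable. We say that $\sigma$ has *finite energy* if $\sigma\in H^{-1}(O)$. In that case $\int U^\sigma d\sigma=\|\nabla U^\sigma\|^2<\infty$.

The next lemma is classical. Part (b) is the domination principle, see [1].

**Lemma 2.1.** *Let $\sigma,\tau$ be measures as above.*

*(a) If $U^\sigma\le w$ a.e. near $\operatorname{supp}\sigma$ for some $w\in H^1_0(O)$, then $\sigma$ has finite energy and $\|\nabla U^\sigma\|\le\|\nabla w\|$.*

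*(b) If $\sigma,\tau$ have finite energy, $a\ge0$, and $U^\sigma\le a+U^\tau$ holds $\sigma$-a.e., then this inequality holds a.e. in $O$.*

*(c) If $\zeta\ge0$ is Lipschitz, $x\in\Omega$ and $U^\sigma(x)<\infty$, then*
$$|\zeta(x)U^\sigma(x)-U^{\zeta\sigma}(x)|\le c\operatorname{Lip}(\zeta)\,\sigma(\Omega).$$

*Proof.* (a) For a radial mollifier $\varphi$ with small support, $U^{\sigma*\varphi}=U^\sigma*\varphi$ near $\operatorname{supp}\sigma$. Thus
$$\|\nabla U^{\sigma*\varphi}\|^2\le\int(w*\varphi)(\sigma*\varphi)\,dx\le\|\nabla w\|\,\|\nabla U^{\sigma*\varphi}\|.$$
Let the support of $\varphi$ shrink to the origin.

(b) Potentials of finite energy are quasi-continuous, and measures of finite energy act on $H^1_0(O)$ by integration of quasi-continuous representatives. The function $v=(U^\sigma-U^\tau-a)_+\in H_0^1(O)$ vanishes $\sigma$-a.e. Hence $\|\nabla v\|^2=\int v\,d\sigma-\int v\,d\tau\le0$.

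(c) The function $|x-z|\,\mathcal G(x,z)$ is bounded. ∎

With $\omega=x/|x|$, define
$$
K(x)=\frac1{32\pi}\begin{cases}-|x|\,(3\,\mathrm{Id}-\omega\omega^T),&d=3,\\[1mm] |x|^2\big((3\,\mathrm{Id}-2\omega\omega^T)\log|x|-\tfrac12\mathrm{Id}\big),&d=2.\end{cases}
$$
The columns of $K$ are solenoidal, and $G=-\Delta K$ is the Stokes fundamental tensor:
$$
G=\tfrac12\Phi\,(\mathrm{Id}+\omega\omega^T)\quad(d=3),\qquad G=\tfrac12\Phi\,\mathrm{Id}+\tfrac1{4\pi}\omega\omega^T-\tfrac5{16\pi}\mathrm{Id}\quad(d=2).\tag{2.2}
$$
Thus $\Delta^2(K*\mu)\equiv\mu$ for compactly supported vector measures $\mu$. Away from the origin, the Fourier transform of $K$ is $|\xi|^{-4}(\mathrm{Id}-\xi\xi^T/|\xi|^2)$. On bounded sets,
$$|\nabla K|\le c,\qquad |D^2K|\le c(1+|\Phi|).\tag{2.3}$$
For $d=2$ and a unit vector $e$, differentiation gives
$$\partial_e^2K(x)=-\tfrac18\Phi(x)(3\,\mathrm{Id}-2ee^T)+K_e(\omega),\tag{2.4}$$
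where $K_e(\omega)$ is a polynomial in $e$ and $\omega$.

For a unit vector $n$, let $\Delta_n=\Delta-\partial_n^2$. The following estimate is the basis of our analysis. What matters is that $2\cdot1.44<2.99$.

**Lemma 2.2.** *Let $\epsilon_0=10^{-3}$. For unit vectors $n,n'$ and $0<|x|\le\operatorname{diam}\Omega$,*
$$
-8\,n\cdot\Delta_nK(x)\,n'\ \ge\ \begin{cases}\ \ \,2.99\,\Phi(x)-c&\text{if }|n-n'|\le2\epsilon_0,\\ -1.44\,\Phi(x)-c&\text{if }n\cdot n'\ge-2\epsilon_0.\end{cases}
$$

*Proof.* For $d=2$, formula (2.4) with $e\perp n$ shows that the left side is $3(n\cdot n')\Phi+O(1)$. Since $\Phi$ is bounded below on bounded sets, both claims follow.

For $d=3$, choose coordinates with $n=e_3$ and $n'=\gamma e_3+\gamma'e_1$, and put $\tau=\omega_3^2$. We have
$$\Delta_n|x|=\frac{1+\tau}{|x|},\qquad \Delta_n\frac1{|x|}=\frac{1-3\tau}{|x|^3},\qquad \Delta_n\frac{x_1}{|x|}=-\frac{(1+3\tau)x_1}{|x|^3}.$$
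Consequently
$$-8\,n\cdot\Delta_nK\,n'=\Phi\,\big[\gamma(3+2\tau+3\tau^2)+\gamma'\omega_1\omega_3(1+3\tau)\big].$$
The coefficient of $\gamma$ lies in $[3,8]$. The four numbers $4\tau$, $10(1-\tau)$, $1+3\tau$, $1+3\tau$ have arithmetic mean $3$, so their product is at most $81$. Since $\omega_1^2\le1-\tau$, the coefficient of $\gamma'$ has modulus at most $9/\sqrt{40}<1.424$.

In the first case $\gamma\ge0.998$ and $|\gamma'|\le0.002$. In the second case $\gamma\ge-0.002$ and $|\gamma'|\le1$. These bounds give the assertion. ∎

**Lemma 2.3.** *Let $\mu$ be a vector measure with compact support in $\Omega$. At each $x\in\Omega$ with $U^{|\mu|}(x)<\infty$, the field $K*\mu$ has a second order Taylor expansion with remainder $o(|h|^2)$ and Hessian $(D^2K*\mu)(x)$.*

*Proof.* For $z\ne0$ in a bounded set and $|h|\le1$,
$$|K(z+h)-K(z)-\nabla K(z)h|\le c|h|^2(1+|\Phi(z)|).$$
If $|z|\ge2|h|$, this follows from (2.3). If $|z|<2|h|$, use that on $B_{3|h|}(0)$ the gradient of $K$ is bounded by $c$ for $d=3$ and by $c|h|(1+|\log|h||)$ for $d=2$. Since $|\mu|(\{x\})=0$, dominated convergence proves the claim. ∎

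## 3. Optimal Control Problem and First Order Conditions

Let $\mathbf C_0(\Omega)$ be the space of continuous fields on $\overline\Omega$ that vanish on $\Gamma$. We consider
$$C=\{v\in\mathbf C_0(\Omega):\ g_k(x,v(x))\le0\ \text{ for }x\in\overline\Omega,\ k=1,\dots,N\},\qquad C_{\mathcal W}=C\cap\mathcal W.$$
The following hypothesis is in force from now on.

**Assumption 3.1.**

*(a) Each $g_k=g_k(x,\xi)$ belongs to $C^{1,1}_{\rm loc}(\mathbb R^d\times\mathbb R^d)$ and is convex in $\xi$.*

*(b) There is $\hat y\in\mathcal W$ with $g_k(x,\hat y(x))<0$ on $\overline\Omega$ for all $k$.*

*(c) Let $x\in\overline\Omega$ and $g_k(x,\xi)\le0$ for all $k$. Then at most $d$ indices satisfy $g_k(x,\xi)=0$, and any two such indices satisfy $\nabla_\xi g_k(x,\xi)\cdot\nabla_\xi g_l(x,\xi)\ge0$.*

**Example.** Componentwise bounds $y_a\le v\le y_b$ of class $C^{1,1}$ are covered if $y_a<\hat y<y_b$ on $\overline\Omega$ for some $\hat y\in\mathcal W$. Such a field exists under the Slater condition of [9]. Any of the bounds may be omitted. The constraints $|v|^2\le y_b^2$ and $v_1^2+v_2^2\le y_b^2$, with a positive $C^{1,1}$ function $y_b$, are each covered with $\hat y=0$.

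Since $C_{\mathcal W}\neq\emptyset$, a global solution exists [9, Theorem 3.3 and Remark 3.4]. A *local solution* is a pair that minimizes $J$ among the admissible pairs in a neighborhood in $\mathcal W\times\mathbf L^2(\Omega)$. This includes the local solutions in the sense of [9].

As in the scalar theory [2], we eliminate the control. For $\theta=(\nu,\alpha,z_d)$, put
$$F_\theta(y)=\tfrac12\|y-z_d\|^2+\tfrac\alpha2\|S_\nu(y)\|^2 .$$
We call $y\in C_{\mathcal W}$ *stationary* if $F_\theta'(y)(w-y)\ge0$ for all $w\in C_{\mathcal W}$. Its control and adjoint state are $u=S_\nu(y)$ and $\lambda=\alpha u$.

The active sets are $A_k=\{x\in\overline\Omega:g_k(x,y(x))=0\}$ and $A=\bigcup_kA_k$. By convexity,
$$\nabla_\xi g_k(x,\xi)\cdot(\xi-\hat y(x))\ge-g_k(x,\hat y(x))\ge c^{-1}>0\qquad\text{if }g_k(x,\xi)=0.\tag{3.1}$$
Hence the unit normal $n_k(x)=\nabla_\xi g_k(x,y(x))/|\nabla_\xi g_k(x,y(x))|$ is defined and continuous on $A_k$.

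**Proposition 3.2.** *If $(y,u)$ is a local solution of $(\mathcal P)$, then $y$ is stationary and $u=S_\nu(y)$. For every stationary $y$ there are finite measures $\mu_k\ge0$, supported in $A_k$, such that $\mu=\sum_kn_k\mu_k$ satisfies*
$$\big(\lambda,-\nu\Delta w+(y\cdot\nabla)w+(w\cdot\nabla)y\big)=(z_d-y,w)-\int w\cdot d\mu\qquad\forall w\in\mathcal W,\tag{3.2}$$
*and $\int(v-y)\cdot d\mu\le0$ for all $v\in C$.*

*Proof.* The pairs $(y,Pu+t(u-Pu))$ are admissible, so local optimality forces $u=Pu=S_\nu(y)$. The pair $(w,S_\nu(w))$ is admissible for every $w\in C_{\mathcal W}$. Hence $y$ minimizes $F_\theta$ locally on this convex set, and is stationary.

A stationary $y$ minimizes the linear functional $F_\theta'(y)$ on $\mathcal W$ subject to the convex constraint $(g_k(\cdot,w))_k\le0$ in $C(\overline\Omega)^N$. The field $\hat y$ is a Slater point. The Kuhn–Tucker theorem [17, §8.3] gives measures $m_k\ge0$, supported in $A_k$, such that $y$ minimizes
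$$w\mapsto F_\theta'(y)w+\sum_k\int g_k(x,w(x))\,dm_k$$
on $\mathcal W$. Differentiation yields (3.2) with $\mu_k=|\nabla_\xi g_k(\cdot,y)|\,m_k$. The last assertion follows from the convexity of $g_k$. ∎

For the stability analysis we need uniform estimates. Until the end of Section 4, $y$ is stationary, the $\mu_k$ are any measures as in Proposition 3.2, and $M$ is a number with
$$\nu,\alpha\in[M^{-1},M],\qquad\|z_d\|+\|y\|_{\mathcal W}\le M.\tag{3.3}$$
Constants $c$ depend only on $M$, $\Omega$, the $g_k$ and $\hat y$. In interior estimates they may also depend on the compact subset considered.

The field $y$ is bounded by $c$ in $\mathbf C^{0,1/2}(\overline\Omega)$, and $g_k(\cdot,0)<0$ on $\Gamma$. Testing (3.2) with $y-\hat y$ and using (3.1) bounds the total mass. Thus
$$\operatorname{dist}(A,\Gamma)\ge4h_0,\qquad\sum_k\mu_k(\Omega)\le c,\tag{3.4}$$
where $h_0>0$ has the same dependence as $c$.

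**Lemma 3.3.** *There is $R\ge c^{-1}$ with the following property. For every $x_0\in\Omega$ there are a set $I$ of at most $d$ indices and unit vectors $a_k$, $k\in I$, with $a_k\cdot a_l\ge0$, such that*
$$A_k\cap B_R(x_0)=\emptyset\quad(k\notin I),\qquad|n_k-a_k|\le\epsilon_0\ \text{ on }A_k\cap B_R(x_0)\quad(k\in I).$$

*Proof.* The graph of $y$ lies in the compact set
$$\{(x,\xi):x\in\overline\Omega,\ |\xi|\le c,\ g_k(x,\xi)\le0\ \text{for all }k\}.$$
At a point of this set, let $I$ be the set of active indices and $a_k$ the normalized gradients $\nabla_\xi g_k$. In a neighborhood of the point, no other index is active and the normalized gradients stay within $\epsilon_0$ of the $a_k$. Take a Lebesgue number of this covering and use the Hölder bound for $y$. ∎

## 4. Regularity of Optimal Solutions

Put $\kappa=\alpha\nu^2$, $U_k=U^{\mu_k}$ and $U=\sum_kU_k$. We aim to show that $U$ is bounded. We first split off the part of $y$ generated by the multiplier:
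$$y=r-\kappa^{-1}K*\mu.\tag{4.1}$$
Write $T_hw=w(\cdot+h)+w(\cdot-h)-2w$ and $D_hw=w(\cdot+h)-w$.

**Lemma 4.1.** *The field $r$ is solenoidal and bounded by $c$ in $\mathbf H^3_{\rm loc}(\Omega)$. Moreover,*
$$n_k(x)\cdot T_hy(x)\le c|h|^2\qquad\text{for }x\in A_k,\ |h|\le h_0.\tag{4.2}$$

*Proof.* By (3.2) and de Rham's theorem,
$$-\nu\Delta\lambda\equiv f_1-\mu,\qquad f_1=z_d-y+\sum_i\partial_i(y_i\lambda)-(\nabla y)^T\lambda.\tag{4.3}$$
Since $\lambda\equiv\alpha(-\nu\Delta y+(y\cdot\nabla)y)$, it follows that
$$\kappa\Delta^2r\equiv f_2:=f_1+\alpha\nu\Delta\big((y\cdot\nabla)y\big).$$
The operator $\Delta-\nabla\operatorname{div}$ annihilates gradients, and $\operatorname{div}r=0$. Therefore
$$\kappa\Delta^3r=(\Delta-\nabla\operatorname{div})f_2.\tag{4.4}$$
We have $y_i\lambda\in\mathbf L^2$, $(\nabla y)^T\lambda\in\mathbf L^{3/2}$ and $(y\cdot\nabla)y\in\mathbf H^1$. Hence $\|f_2\|_{\mathbf H^{-1}}\le c$, and interior regularity for $\Delta^3$ gives the bound for $r$.

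By (2.3), (4.1) and the embedding $H^3\subset C^1$, the field $y$ is locally Lipschitz with constant $c$. For $x\in A_k$ we have
$$g_k(x\pm h,y(x\pm h))\le0=g_k(x,y(x)).$$
Expand $g_k$ to first order at $(x,y(x))$ and add the two inequalities. The remainders are bounded by $c|h|^2$, and $|\nabla_\xi g_k|\ge c^{-1}$ by (3.1). This proves (4.2). ∎

The next lemma prepares the use of the domination principle. Its first step adapts the difference quotient argument of Frehse [11].

**Lemma 4.2.** *The measures $\mu_k$ have finite energy, and*
$$\|G*\mu\|_{\mathbf H^1(\Omega)}+\|\lambda\|_V+\|y\|_{\mathbf W^{2,6}(\Omega)}\le c.$$
*The field $r$ is bounded by $c$ in $\mathbf C^2$ on compact subsets of $\Omega$.*

*Proof. Step 1: the Stokes potential.* Fix $\psi\in C_c^\infty(\Omega)$ with $\psi=1$ where $\operatorname{dist}(\cdot,\Gamma)\ge2h_0$. Let $Q$ be the Fourier multiplier with symbol $\mathbf 1_{\{|\xi|>1\}}(\mathrm{Id}-\xi\xi^T/|\xi|^2)$. Set
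$$v=\kappa^{-1}\Delta^{-2}Q\mu\in\mathbf H^2(\mathbb R^d),\qquad\tilde r=Q(\psi r)\in\mathbf H^3(\mathbb R^d).$$
The difference $K*\mu-\kappa v$ is the convolution of $\mu$ with a fixed smooth kernel. Up to a smooth low frequency term, $\tilde r-\psi r$ equals $\nabla\Phi*(\nabla\psi\cdot r)$. Since $\nabla\psi$ vanishes within distance $2h_0$ of $A$, the field $y-(\tilde r-v)$ is bounded by $c$ in $\mathbf C^2$ within distance $h_0$ of $A$.

Integrating (4.2) against $\mu_k$ and summing gives
$$\int T_h(\tilde r-v)\cdot d\mu\le c|h|^2.$$
For $w\in\mathbf H^2(\mathbb R^d)$ with $Qw=w$, Parseval's identity yields
$$\int T_hw\cdot d\mu=-\kappa(D_h\Delta w,D_h\Delta v)_{\mathbf L^2(\mathbb R^d)}.$$
Thus $\|D_h\Delta v\|^2\le c|h|^2+c|h|\,\|D_h\Delta v\|$. This bounds $\Delta v$ in $\mathbf H^1(\mathbb R^d)$, and hence $G*\mu$ in $\mathbf H^1(\Omega)$.

*Step 2: the scalar potentials.* Let $x\in\Omega$ with $U(x)<\infty$. Apply Lemma 3.3 with $x_0=x$ and put $e=\sum_{k\in I}a_k$. For $l\in I$ we have
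$$e\cdot a_l\ge1,\qquad|e|^2\le3+2\,e\cdot a_l\le5(e\cdot a_l)^2.$$
For unit vectors $\omega$, the inequality $(\omega\cdot e)(\omega\cdot a_l)\ge\frac12(e\cdot a_l-|e|)$ then gives
$$e\cdot(\mathrm{Id}+\omega\omega^T)a_l\ge\tfrac12(3-\sqrt5).$$
By (2.2), in both dimensions,
$$e\cdot G(x-z)\,n_l(z)\ge\tfrac16\Phi(x-z)-c\qquad\text{for }z\in A_l\cap B_R(x).$$
The measures outside $B_R(x)$ contribute at most $c$ to all potentials at $x$. Hence $U\le c(1+|G*\mu|)$ a.e. in $\Omega$. By Lemma 2.1(a) with $w=c\psi(1+|G*\mu|)$, the measure $\sum_k\mu_k$ has energy at most $c$.

*Step 3: adjoint state and velocity.* By Step 2 and (3.2), $|(\lambda,\Delta w)|\le c\|\nabla w\|$ for $w\in\mathcal W$. So there is $\tilde\lambda\in V$ with $\|\tilde\lambda\|_V\le c$ and $(\lambda-\tilde\lambda,\Delta w)=0$ for all $w\in\mathcal W$. Since $P\Delta\mathcal W=H$, we have $\lambda=\tilde\lambda$.

Now $u$ and $(y\cdot\nabla)y$ are bounded in $\mathbf L^6$, and (2.1) bounds $y$ in $\mathbf W^{2,6}$. Consequently $\|f_1\|\le c$ and $\|f_2\|_{\mathbf W^{-1,6}}\le c$. By (4.4), $r$ is bounded in $\mathbf W^{3,6}_{\rm loc}\subset\mathbf C^2$. ∎

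We now come to the main theorem.

**Theorem 4.3.** *Let Assumption 3.1 hold, and let $\nu,\alpha>0$ and $z_d\in\mathbf L^2(\Omega)$ be arbitrary. Let $(y,u)$ be a local solution of $(\mathcal P)$, or more generally a stationary point with its control. Then the optimality system of Proposition 3.2 holds, the potentials $U^{\mu_k}$ are bounded in $\Omega$, and*
$$\lambda=\alpha u\in V\cap\mathbf L^\infty(\Omega),\qquad y\in\mathbf W^{2,\infty}_{\rm loc}(\Omega)\cap\mathbf W^{2,q}(\Omega)\quad\text{for all }q<\infty.$$
*Each of the corresponding norms is bounded uniformly over all data and stationary points satisfying (3.3).*

*Proof. Step 1: an inequality on the active sets.* Let $x\in A_k$ with $U(x)<\infty$. By Lemma 4.2, $\mu_k$-almost every point has this property. Put $n=n_k(x)$.

By (4.1) and Lemmas 2.3 and 4.2, $y$ has a second order Taylor expansion at $x$. Inequality (4.2) gives $n\cdot\partial_e^2y(x)\le c$ for every unit vector $e$. Summing over an orthonormal basis of $n^\perp$ and using the $\mathbf C^2$ bound for $r$, we obtain
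$$-\sum_l\int n\cdot\Delta_nK(x-z)\,n_l(z)\,d\mu_l(z)\le c.\tag{4.5}$$

Fix $x_0\in\Omega$, take $I$ from Lemma 3.3, and suppose also that $x\in B_{R/2}(x_0)$. The integrals over the complement of $B_R(x_0)$ are bounded by $c$. Inside $B_R(x_0)$ we have $|n-n_k(z)|\le2\epsilon_0$ on $A_k$, and $n\cdot n_l(z)\ge-2\epsilon_0$ on $A_l$. Lemma 2.2 and (4.5) yield
$$U_k(x)\le c+\beta\sum_{l\in I\setminus\{k\}}U_l(x),\qquad\beta=\frac{1.44}{2.99}<\frac12.\tag{4.6}$$

*Step 2: domination.* Choose a cutoff function $0\le\zeta\le1$, supported in $B_{R/2}(x_0)$, with $\zeta=1$ on $B_{R/4}(x_0)$ and $\operatorname{Lip}(\zeta)\le c$. Put $\tilde U_k=U^{\zeta\mu_k}$. Multiply (4.6) by $\zeta(x)$ and apply Lemma 2.1(c). For each $k\in I$ this gives
$$\tilde U_k\le c+\beta\sum_{l\in I\setminus\{k\}}\tilde U_l\qquad\zeta\mu_k\text{-a.e.}$$
All measures involved have finite energy. By Lemma 2.1(b), each of these inequalities holds Lebesgue-a.e. in $O$, so they can be added. Since $|I|\le3$,
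$$\sum_{k\in I}\tilde U_k\le3c+2\beta\sum_{k\in I}\tilde U_k\qquad\text{a.e. in }O.$$
The sum is finite a.e., so it is at most $3c/(1-2\beta)$ a.e. By lower semicontinuity this bound holds everywhere. Hence $U(x_0)\le c$, and $x_0\in\Omega$ was arbitrary.

*Step 3: control and state.* From (2.3) we obtain $|D^2K*\mu|+|G*\mu|\le c$ in $\Omega$. With (4.1) this proves $y\in\mathbf W^{2,\infty}_{\rm loc}(\Omega)$.

The solenoidal field $\lambda_1=\nu\lambda+G*\mu\in\mathbf H^1(\Omega)$ satisfies $-\Delta\lambda_1\equiv f_1\in\mathbf L^2(\Omega)$ by (4.3). Its trace is that of the smooth field $(1-\psi)\,G*\mu$. Estimate (2.1) gives
$$\|\nu\lambda+G*\mu\|_{\mathbf H^2(\Omega)}\le c.\tag{4.7}$$
Thus $\|\lambda\|_{\mathbf L^\infty}\le c$. Finally, $u-(y\cdot\nabla)y$ is bounded, and (2.1) bounds $y$ in $\mathbf W^{2,q}(\Omega)$ for every $q<\infty$. ∎

In the plane we can go further. We use the continuity principle for logarithmic potentials [18, Theorem 3.1.3]: if $x_0\in\operatorname{supp}\sigma$, then $\limsup_{x\to x_0}U^\sigma(x)$ is attained along a sequence in $\operatorname{supp}\sigma$. For one scalar obstacle, the corresponding regularity result is due to Caffarelli and Friedman [3].

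**Theorem 4.4.** *In the setting of Theorem 4.3, let $d=2$ and $g_k\in C^2$ for all $k$. Then $u,\lambda\in\mathbf C(\overline\Omega)$ and $y\in\mathbf C^2(\Omega)$.*

*Proof.* Since $U$ is bounded, $\mu$ has no atoms, and $y$ has a second order Taylor expansion at every point of $\Omega$. Fix $x_0\in\Omega$ and let $I=\{l:x_0\in A_l\}$, so that $|I|\le2$. By (2.4) and (4.1),
$$\partial_e^2y(x)=\frac1{8\kappa}(3\,\mathrm{Id}-2ee^T)\sum_{l\in I}n_l(x_0)U_l(x)+r_e(x),\tag{4.8}$$
where $r_e$ is continuous at $x_0$. Indeed, the bounded kernel $K_e$ produces a continuous function because $\mu$ has no atoms. To treat the potential of $(n_l-n_l(x_0))\mu_l$, split this measure into its parts inside and outside a small ball about $x_0$. The first part has a uniformly small potential, since $U_l$ is bounded. The second has a potential that is smooth near $x_0$.

We show that the $U_l$, $l\in I$, are continuous at $x_0$. Otherwise, by lower semicontinuity,
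$$D=\max_{l\in I}\Big(\limsup_{x\to x_0}U_l(x)-U_l(x_0)\Big)\in(0,\infty).$$
Let $k$ attain the maximum. The continuity principle gives points $x_j\in A_k\setminus\{x_0\}$ with $x_j\to x_0$ and $U_k(x_j)-U_k(x_0)\to D$. Along a subsequence,
$$\frac{x_j-x_0}{|x_j-x_0|}\to e,\qquad U_l(x_j)-U_l(x_0)\to d_l\in[0,D]\quad(l\in I).$$

The function $\phi=g_k(\cdot,y)$ has a second order Taylor expansion everywhere, and $\partial_e^2\phi-\nabla_\xi g_k(\cdot,y)\cdot\partial_e^2y$ is continuous. It attains its maximum value zero at $x_0$ and at each $x_j$. Hence $\partial_e^2\phi(x_0)=0$ and $\partial_e^2\phi(x_j)\le0$. With $n=n_k(x_0)$, formula (4.8) gives
$$\sum_{l\in I}d_l\;n\cdot(3\,\mathrm{Id}-2ee^T)\,n_l(x_0)\le0.$$
Put $a=|e\cdot n|$ and $b=\sqrt{1-a^2}$. The coefficient of $d_k=D$ is $a^2+3b^2$. If there is a second index $l$, its coefficient is at least $-2ab$, because $n\cdot n_l(x_0)\ge0$. The sum is therefore at least $D(a^2+3b^2-2ab)>0$, a contradiction.

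By (4.8), $y\in\mathbf C^2(\Omega)$. Then $G*\mu=\kappa\Delta(y-r)$ is continuous in $\Omega$, and it is smooth near $\Gamma$. The continuity of $\lambda$ and $u$ follows from (4.7). ∎

**Remark 4.5.** In [9] the constraints may be imposed on a subdomain $\widetilde\Omega$ only. Theorems 4.3 and 4.4 hold in that case, with the same proofs, for stationary points whose active set does not meet $\partial\widetilde\Omega$. The constants then also depend on the distance between these two sets.

## 5. Stability and Its Limits

We now vary $\theta=(\nu,\alpha,z_d)$, with the norm $|\theta|=|\nu|+|\alpha|+\|z_d\|$.

### 5.1. Hölder stability

Let $y_0$ be stationary for $\theta_0=(\nu_0,\alpha_0,z_{d,0})$, where $\nu_0,\alpha_0>0$, and let $\lambda_0$ be its adjoint state.

**Condition (AC).** *There is $c_0>0$ such that, for all $h\in\mathcal W$,*
$$F_{\theta_0}''(y_0)[h,h]=\|h\|^2+\alpha_0\|S_{\nu_0}'(y_0)h\|^2+2\big((h\cdot\nabla)h,\lambda_0\big)\ge c_0\|h\|_{\mathcal W}^2.$$

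In [9] this coercivity is imposed on differences of elements of $C_{\mathcal W}$. Since $\hat y$ is an interior point of $C_{\mathcal W}$, it then holds on all of $\mathcal W$ by homogeneity.

**Theorem 5.1.** *Let Assumption 3.1 and (AC) hold. There are neighborhoods of $\theta_0$ and of $y_0\in\mathcal W$ such that, for each $\theta$ in the first, the second contains exactly one stationary point. This point is a strict local solution. For $2\le q<\infty$, the solutions belonging to any two such parameters $\theta',\theta''$ satisfy*
$$\|y'-y''\|_{\mathbf W^{2,q}}+\|u'-u''\|_{\mathbf L^q}+\|\lambda'-\lambda''\|_{\mathbf L^q}\le c_q\,|\theta'-\theta''|^{2/q}.\tag{5.1}$$

*Proof.* The functional $F_\theta(y)$ is a continuous polynomial in $(\theta,y)$. For $\theta$ near $\theta_0$, it is therefore strongly convex with modulus $c_0/2$ on a fixed closed ball about $y_0$. Let $y(\theta)$ be its unique minimizer on the intersection of this ball with $C_{\mathcal W}$. Then $y(\theta_0)=y_0$. Adding the variational inequalities for $y'=y(\theta')$ and $y''=y(\theta'')$ gives
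$$\tfrac{c_0}2\|y'-y''\|_{\mathcal W}\le\|F_{\theta'}'(y'')-F_{\theta''}'(y'')\|_{\mathcal W'}\le c|\theta'-\theta''|.$$
For $\theta$ close to $\theta_0$, the point $y(\theta)$ is interior to the ball. It is thus a strict local solution, and the only stationary point in the ball. This proves (5.1) for $q=2$.

All these solutions satisfy (3.3) with one $M$. By Theorem 4.3, the fields $u$, $\lambda$ and $w=u-(y\cdot\nabla)y$ are uniformly bounded in $\mathbf L^\infty$. They depend Lipschitz continuously on $\theta$ in $\mathbf L^2$. By interpolation, they are Hölder continuous in $\mathbf L^q$ with exponent $2/q$. Finally,
$$-\nu'\Delta(y'-y'')\equiv w'-w''+(\nu'-\nu'')\Delta y'',$$
and $\Delta y''$ is uniformly bounded in $\mathbf L^q$. Estimate (2.1) completes the proof. ∎

For $q>d$, estimate (5.1) controls the velocity gradient uniformly up to the wall.

### 5.2. Optimality of the exponent

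Let $d=3$ and $C=\{v\in\mathbf C_0(\Omega):v_3\le1\}$. Assumption 3.1 holds with $\hat y=0$. Write $x=(x',t)$, $\rho=|x'|$ and $\Lambda=1+|\log\rho|$. Primes on differential operators refer to $x'$.

We start from a flow with the Poiseuille profile $1-\rho^2$, which touches the bound along its axis. We then open the axis into an exponentially thin tube, whose ends are modelled on Lebesgue's spine from potential theory. Put $s=e^{-1/\varepsilon}$ for $\varepsilon>0$, and $s=0$ for $\varepsilon=0$.

**Lemma 5.2.** *For small $\varepsilon\ge0$ there are solenoidal fields $v_\varepsilon$, functions $f_\varepsilon$ and finite measures $\sigma_\varepsilon\ge0$, all supported in a fixed compact set $\Sigma\supset\{\rho\le1,\ |t|\le3\}$, with the following properties. The constants are independent of $\varepsilon$.*

*(a) $\|v_\varepsilon\|_{\mathbf H^3}\le c$ and $\Delta^2v_\varepsilon\equiv(f_\varepsilon-\sigma_\varepsilon)e_3$. Moreover $v_{\varepsilon,3}\le1$, with equality on $\operatorname{supp}\sigma_\varepsilon$.*

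*(b) $|f_\varepsilon|\le c\Lambda^{15}$. For $\rho>s$, the function $f_\varepsilon$ is smooth and $|\nabla'f_\varepsilon|\le c\Lambda^{15}/\rho$. As $\varepsilon\to0$, $v_\varepsilon\to v_0$ in $\mathbf H^2$ and $f_\varepsilon\to f_0$ in $L^2$.*

*(c) For $\rho<\frac12$ and $|t|<1$, we have $\Delta v_{0,3}=-4$, and $\Delta v_{\varepsilon,3}=-4\varepsilon\,(\log(\rho/s))_+$ if $\varepsilon>0$.*

*(d) If $\varepsilon>0$, every neighborhood of $(0,0,2)$ contains a nonempty open set where $\Delta v_{\varepsilon,3}=0$ and one where $\Delta v_{\varepsilon,3}=-4$.*

*Proof. Step 1: the profile.* Choose $m_0\in C^\infty(\mathbb R;[0,1])$ with $m_0=1$ on $[-1,1]$ and $\{m_0>0\}=(-2,2)$. Put $m(t)=\varepsilon m_0(t)$ and $\delta(t)=e^{-1/m(t)}$, with $\delta=0$ where $m=0$. Then $\delta$ is smooth and $\delta\le s$. With $\ell=1+m\log\rho$, define
$$
\chi=\begin{cases}\frac1{16}(\rho^4+4\delta^2\rho^2+\delta^4)\,\ell-\frac3{32}\,m\,(\rho^4-\delta^4),&\rho>\delta,\\ 0,&\rho\le\delta.\end{cases}
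$$
Where $m=0$, we have $\chi=\rho^4/16$. For $\rho>\delta$,
$$\Delta'\chi=(\rho^2+\delta^2)\ell-m(\rho^2-\delta^2),\qquad\Delta'^2\chi=4\ell,\qquad\Delta'^3\chi=0.\tag{5.2}$$
Where $m>0$, we have $\ell=m\log(\rho/\delta)$. There, $\chi$ and its first four radial derivatives vanish at $\rho=\delta$, and the fifth, taken from outside, equals $4m/\delta$. Integrating $\Delta'(\Delta'\chi)=4\ell\ge0$ radially shows that $\Delta'\chi\ge0$.

*Step 2: estimates.* Let $\delta<\rho\le1$. For $1\le j\le4$ and $b\le7$,
$$|\partial_t^b\delta^j|\le c\,\delta^j|\log\delta|^{2b}\le c\,\rho^j\Lambda^{2b}.$$
The second inequality follows from $|\log\delta|=|\log\rho|+\log(\rho/\delta)$. Hence
$$|D'^a\partial_t^b\chi|\le c\rho^{4-a}\Lambda^{15}\quad(a+b\le7),\qquad|D'^5\chi|\le c\,m/\rho.\tag{5.3}$$
For the last bound, note that five derivatives in $x'$ annihilate the polynomial terms.

Away from the axis, $\chi$ is of class $C^4$ and piecewise smooth. Also $\int_{\delta<\rho<1}m^2\rho^{-2}\,dx'=2\pi m$, and a line is removable for Sobolev functions in $\mathbb R^3$. Thus $\chi$ is bounded in $H^5(\{\rho<1,\ |t|<3\})$, uniformly in $\varepsilon$.

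Away from the axis, the jump of the fifth derivatives across $\rho=\delta(t)$ gives
$$\Delta^3\chi=\sigma_\varepsilon+\mathbf 1_{\{\rho>\delta\}}\big(3\Delta'^2\partial_t^2+3\Delta'\partial_t^4+\partial_t^6\big)\chi.\tag{5.4}$$
Here $\sigma_\varepsilon$ is the measure $4m\,(1+(\partial_t\delta)^2)^3\,d\varphi\,dt$ on the surface $\rho=\delta(t)$, $|t|<2$, and $\varphi$ is the polar angle.

Identity (5.4) also holds across the axis. Indeed, $\Delta^3\chi=\operatorname{div}\nabla\Delta^2\chi$ with $\nabla\Delta^2\chi\in\mathbf L^2$. A test function cut off to $\{\rho<\tau\}$ has a gradient that stays bounded in $\mathbf L^2$ as its support shrinks. Its pairing with either side of (5.4) therefore tends to zero as $\tau\to0$.

*Step 3: the fields.* Choose a radial $\Theta_0\in C_c^\infty(\mathbb R^2)$ with $\Delta'\Theta_0=1-\rho^2$ for $\rho\le1$ and $\Delta'\Theta_0\le0$ for $\rho\ge1$. It is obtained by prescribing a compactly supported radial Laplacian with mean zero.

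Choose smooth cutoff functions $a(t)$ and $\zeta(\rho)$ with values in $[0,1]$. Let $a$ have compact support and equal $1$ on $[-3,3]$. Let $\zeta=1$ for $\rho\le\frac12$ and $\zeta=0$ for $\rho\ge\frac34$. Set
$$\Theta=a\Theta_0-\zeta\,(\chi-\rho^4/16),\qquad v_\varepsilon=(\Delta\Theta)e_3-\nabla\partial_t\Theta,\qquad f_\varepsilon=\Delta^3\Theta+\sigma_\varepsilon.$$
Then $\operatorname{div}v_\varepsilon=0$, $v_{\varepsilon,3}=\Delta'\Theta$ and $\Delta^2v_\varepsilon\equiv(\Delta^3\Theta)e_3$. The third component satisfies:

- $v_{\varepsilon,3}=1-\Delta'\chi\le1$ for $\rho\le\frac12$ and $|t|\le3$, with equality for $\rho\le\delta$;
- $v_{\varepsilon,3}\le\frac34+c\varepsilon$ for $\rho\ge\frac12$;
- $v_{\varepsilon,3}=a\Delta'\Theta_0\le1$ for $|t|\ge2$.

Together with Step 2 this proves (a). The bounds in (b) follow from (5.3) and (5.4). Off the axis, all derivatives of $\chi$ converge pointwise to those of $\rho^4/16$ as $\varepsilon\to0$. Dominated convergence gives the limits in (b).

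Part (c) follows from (5.2). For (d), use the sets $\{\rho<\delta(t)\}$ and $\{\rho<\frac12,\ 2<t<3\}$. ∎

Next we turn these fields into optimal states. Let $\Sigma_1$ be the closed $1$-neighborhood of $\Sigma$, and let $\Omega$ be an open ball containing $\Sigma_1$. Let $\mathcal K$ consist of the triples $(v_\varepsilon,f_\varepsilon,\sigma_\varepsilon)$ and their translates by vectors of length at most one.

Put $B(y)=P((y\cdot\nabla)y)$. Since $P$ is bounded on each $\mathbf H^k(\Omega)$, the map $B:\mathbf H^{k+1}\to\mathbf H^k$ is Lipschitz on bounded sets for $k\ge1$.

**Lemma 5.3.** *Let $\alpha=1$ and fix $\nu$ sufficiently large. To each $(v,f,\sigma)\in\mathcal K$ one can assign $z_d\in\mathbf L^2(\Omega)$ such that $(\mathcal P)$ has a unique global solution $(y,u)$. This solution satisfies (AC), $y=v$ on $\Sigma_1$, and $\|y\|_{\mathbf H^3}\le c$. For any two triples,*
$$\|y-\tilde y\|_{\mathbf H^2}+\|z_d-\tilde z_d\|\le c\big(\|v-\tilde v\|_{\mathbf H^2}+\|f-\tilde f\|\big).\tag{5.5}$$

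*Proof. Step 1: a boundary correction.* Let $n$ be the outer normal of $\Gamma$, and let $\phi\in\mathbf H^{3/2}(\Gamma)$ be tangential. The trace theorem [16, Ch. 1] provides $\Psi\in\mathbf H^5(\Omega)$, depending linearly and continuously on $\phi$ and vanishing near $\Sigma_1$, with
$$\Psi=\partial_n\Psi=\partial_n^2\Psi=0,\qquad\partial_n^3\Psi=\phi\times n\quad\text{on }\Gamma.$$
Then $E\phi:=\operatorname{curl}\Psi$ belongs to $\mathbf H^4(\Omega)\cap V$, and $\Delta E\phi=n\times(\phi\times n)=\phi$ on $\Gamma$.

Near $\Gamma$, the field $B(v)$ is the gradient of a harmonic function with zero Neumann data. By local regularity for the Neumann problem, $v\mapsto B(v)|_\Gamma$ is Lipschitz from $\mathbf H^2$ to $\mathbf H^{3/2}(\Gamma)$ on our family. For large $\nu$, the contraction principle in the unit ball of $\mathbf H^4(\Omega)\cap V$ solves
$$\eta=\nu^{-1}E\big((B(v)+B(\eta))|_\Gamma\big).$$
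The solution satisfies $\|\eta\|_{\mathbf H^4}\le c/\nu$ and $\|\eta-\tilde\eta\|_{\mathbf H^4}\le c\|v-\tilde v\|_{\mathbf H^2}$.

Put $y=v+\eta$ and $u=-\nu\Delta y+B(y)$. The fields $v$ and $\eta$ have disjoint supports. Hence $y\in C$ for large $\nu$, and $B(y)=B(v)+B(\eta)$. The field $u\in\mathbf H^1(\Omega)$ is solenoidal and has zero trace. Thus $u\in V$ and $u=S_\nu(y)$. With constants independent of $\nu$,
$$\|y\|_{\mathbf H^3}\le c,\qquad\|u\|_V\le c\nu.\tag{5.6}$$

*Step 2: the desired state.* Define $\mu=\nu^2\sigma e_3$ and
$$z_d=y+\nu^2(fe_3+\Delta^2\eta)+\mathcal R(y),\qquad\mathcal R(y)=-\nu\Delta\big((y\cdot\nabla)y\big)-(y\cdot\nabla)u+(\nabla y)^Tu.$$
The third derivatives in $\mathcal R(y)$ cancel:
$$\mathcal R(y)=-\nu\Big[(\Delta y\cdot\nabla)y+2\sum_i(\partial_iy\cdot\nabla)\partial_iy+(\nabla y)^T\Delta y\Big]-(y\cdot\nabla)B(y)+(\nabla y)^TB(y).$$
So $\mathcal R$ is Lipschitz from $\mathbf H^2$ to $\mathbf L^2$ on bounded subsets of $\mathbf H^3$. This proves $z_d\in\mathbf L^2(\Omega)$ and (5.5).

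By Lemma 5.2(a),
$$-\nu\Delta u-(y\cdot\nabla)u+(\nabla y)^Tu\equiv z_d-y-\mu.$$
Here $u\in V$, and $\sigma\in H^{-1}(\Omega)$ by (5.4). By density of the solenoidal test fields in $V$, equation (3.2) holds with $\lambda=u$.

*Step 3: optimality.* Let $(y+h,u+w)$ be admissible. By (3.2),
$$J(y+h,u+w)-J(y,u)=\tfrac12\|h\|^2+\tfrac12\|w\|^2+\big((h\cdot\nabla)h,u\big)-\int h\cdot d\mu.$$
We have $\int h\cdot d\mu\le0$, since $y_3=1$ on $\operatorname{supp}\sigma$. Testing the difference of the state equations with $h$ gives
$$(w,h)=\nu\|\nabla h\|^2+((h\cdot\nabla)y,h).$$
For large $\nu$, (5.6) yields $\|\nabla h\|\le c\|w\|/\nu$. Therefore
$$|((h\cdot\nabla)h,u)|\le c\nu\|\nabla h\|^2\le c\nu^{-1}\|w\|^2.$$
So $(y,u)$ is the unique global solution if $\nu$ is large.

Finally, for $h\in\mathcal W$, (2.1) and (5.6) give
$$\|S_\nu'(y)h\|\ge(c^{-1}\nu-c)\|h\|_{\mathcal W},\qquad|((h\cdot\nabla)h,u)|\le c\nu\|h\|_{\mathcal W}^2.$$
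Hence (AC) holds for large $\nu$. ∎

**Theorem 5.4.** *Let $d=3$, $\alpha=1$ and $C=\{v:v_3\le1\}$. There are a ball $\Omega$, a viscosity $\nu$ and $z_{d,0}\in\mathbf L^2(\Omega)$ such that $(\mathcal P)$ has a unique global solution, which satisfies (AC). The solution map $z_d\mapsto u$ of Theorem 5.1 has the following properties.*

*(i) If $2\le q<\infty$ and $\gamma>2/q$, it is not Hölder continuous with exponent $\gamma$ from $\mathbf L^2$ to $\mathbf L^q$ on any neighborhood of $z_{d,0}$.*

*(ii) It is discontinuous at $z_{d,0}$ as a map into $\mathbf L^\infty$.*

*(iii) Every neighborhood of $z_{d,0}$ contains a desired state for which $u$ has no continuous representative and $y\notin\mathbf C^2(\Omega)$.*

*Proof.* Let $(z_{d,\varepsilon},y_\varepsilon,u_\varepsilon)$ be assigned to $(v_\varepsilon,f_\varepsilon,\sigma_\varepsilon)$ by Lemma 5.3. A tilde marks the objects belonging to the translate of this triple by $3se_1$.

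By Lemma 5.2(a), $\|\tilde v_\varepsilon-v_\varepsilon\|_{\mathbf H^2}\le cs$. By Lemma 5.2(b),
$$\|\tilde f_\varepsilon-f_\varepsilon\|^2\le c\int_0^{9s}\Lambda^{30}\rho\,d\rho+cs^2\int_{6s}^{c}\Lambda^{30}\,\frac{d\rho}\rho\le cs^2|\log s|^{31}.$$
Thus (5.5) gives
$$\|\tilde y_\varepsilon-y_\varepsilon\|_{\mathbf H^2}+\|\tilde z_{d,\varepsilon}-z_{d,\varepsilon}\|\le cs|\log s|^{16}.\tag{5.7}$$
As $\varepsilon\to0$, both desired states tend to $z_{d,0}$, and both states tend to $y_0$ in $\mathcal W$. For small $\varepsilon$, these are therefore the solutions described in Theorem 5.1.

(i) The cylinder $Z=\{\rho<s,\ |t|<1\}$ has volume $2\pi s^2$. Its points have distance between $2s$ and $4s$ from the translated axis. By Lemma 5.2(c),
$$\Delta v_{\varepsilon,3}=0,\qquad\Delta\tilde v_{\varepsilon,3}\le-4\varepsilon\log2\qquad\text{in }Z.$$
By Hölder's inequality and (5.7),
$$\|B(\tilde y_\varepsilon)-B(y_\varepsilon)\|_{\mathbf L^2(Z)}\le|Z|^{1/3}\|B(\tilde y_\varepsilon)-B(y_\varepsilon)\|_{\mathbf L^6}\le cs^{5/3}|\log s|^{16}.$$
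Recall that $u=-\nu\Delta y+B(y)$ and $\varepsilon=1/|\log s|$. For small $\varepsilon$ we obtain
$$\|\tilde u_\varepsilon-u_\varepsilon\|_{\mathbf L^q}\ge|Z|^{\frac1q-\frac12}\|\tilde u_\varepsilon-u_\varepsilon\|_{\mathbf L^2(Z)}\ge\frac{s^{2/q}}{c\,|\log s|}.$$
Comparison with (5.7) excludes every exponent $\gamma>2/q$.

(ii) In $Z$ we have $\Delta(y_\varepsilon-y_0)_3=4$. The difference $B(y_\varepsilon)-B(y_0)$ is bounded in $\mathbf H^2$ and tends to zero in $\mathbf H^1$, hence uniformly. Therefore $\liminf_{\varepsilon\to0}\|u_\varepsilon-u_0\|_{\mathbf L^\infty}\ge4\nu$.

(iii) The field $B(y_\varepsilon)\in\mathbf H^2(\Omega)$ is continuous, so the claim follows from Lemma 5.2(d). ∎

**Remark 5.5.** By (5.6), the controls in this example have norm $O(\nu)$. For large $\nu$ they satisfy the smallness condition of [9]. Hence, in three dimensions, the Lipschitz estimate for the control in [9, Theorem 5.5] does not extend to any $\mathbf L^q$ with $q>2$, even under the hypotheses of that theorem.
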